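\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\DontPrintSemicolon
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rs}{R^{\mathrm{search}}}
\newcommand{\Rd}{R^{\mathrm{delay}}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The Exact Price of Nonstationarity in Satisficing Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax satisficing regret of Gaussian $K$-armed bandits with $L\ge2$ stationary segments, in each of which some arm exceeds the threshold by $\Delta$. For every horizon $T\ge KL/\Delta^2$, it equals $\frac{L-1}{2\Delta}\log\frac{\Delta^2T}{L}$ up to an additive $\mathcal O(KL/\Delta)$, and this remainder has the right order. This sharpens the $\Theta(L\log T)$ rate of Zhang, Zhu and Xie: the leading constant is exact, the number of arms does not multiply the logarithm, and the gaps of the non-satisficing arms play no role. We also answer their question about adaptivity. One algorithm, which knows none of $T$, $L$ and $\Delta$, improves on both their logarithmic and their constant regret bounds. It attains the exact leading term whenever all means are at distance at least $\Delta$ from the threshold, with an extra $\log\log$ term. We show that a horizon-free policy with bounded stationary regret can avoid neither this term nor a separation condition.
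\end{abstract}

\section{Introduction}
In a multi-armed bandit, a learner repeatedly selects one of $K$ arms and observes a noisy reward from that arm alone \citep{robbins1952}. The usual benchmark is the best arm. A decision maker who has a target to meet, such as a service level, may instead accept any arm whose mean reaches a threshold $S$. This is satisficing in the sense of \citet{simon1956}. The corresponding loss is the \emph{satisficing regret}, the total amount by which the selected means fall short of $S$. If the environment is stationary and some arm lies strictly above $S$, this regret can be kept bounded in the horizon $T$ \citep{michel2023,feng2024}.

\citet{zhang2026} showed that a single change at an unknown time destroys this property. For two arms with means $S\pm\Delta$ and $L\ge2$ stationary segments, they prove a lower bound of order $\frac L\Delta\log\frac{\Delta^2T}{L}$. For $K$ arms, they give an algorithm with regret of order at most
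\begin{equation}\label{eq:zzx}
\sum_{\ell=0}^{L-1}\ \sum_{a:\Delta_{a,\ell}>0}\Big(\frac1{\Delta_{a,\ell}}+\frac{\Delta_{a,\ell}}{(\Delta^*_\ell)^2}\Big)\log T .
\end{equation}
Here $\Delta_{a,\ell}$ is the shortfall of arm $a$ in segment $\ell$, and $\Delta_\ell^*$ is the excess of the best arm over $S$.

These bounds leave the cost of a change undetermined. When all gaps equal $\Delta$, the bound \eqref{eq:zzx} is of order $KL\log(T)/\Delta$, which exceeds the lower bound by a factor of order $K$ or more. It also diverges as a non-satisficing arm approaches the threshold, although such an arm is nearly harmless. Finally, when no arm ever drops below the threshold and one stays strictly above it, \citet{zhang2026} obtain constant regret with a different algorithm, and they leave open whether one algorithm can serve both regimes. We therefore ask:
\begin{center}
\emph{What exactly does a change cost, and must the learner know the environment to pay no more?}
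\end{center}

\subsection{Our Contributions}
\begin{itemize}
\item In Section~\ref{sec:minimax}, we show that if the best arm always exceeds $S$ by $\Delta$, the minimax regret $\mathcal R_T$ satisfies
\[
\frac{L-1}{2\Delta}\Big(\log\frac{\Delta^2T}{L}+\frac K{200}-4\Big)\ \le\ \mathcal R_T\ \le\ \frac{L-1}{2\Delta}\log\frac{\Delta^2T}{L}+\frac{4KL}{\Delta}
\]
for all $K,L\ge2$ and $T\ge KL/\Delta^2$. The other arms are unrestricted. Noticing a change thus costs $\frac1{2\Delta}\log\frac{\Delta^2T}{L}$, finding a replacement arm costs order $K/\Delta$, and the two costs add.

\item In Section~\ref{sec:adaptive-upper}, we resolve the adaptivity question of \citet{zhang2026} with an algorithm whose only inputs are $S$ and $K$. On every realizable instance its bound is at most a constant times \eqref{eq:zzx}, and it has only one logarithmic term per change. It has constant regret in their special regime. When every mean is at distance at least $\Delta$ from $S$, its regret is at most
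\[
\frac{L-1}{2\Delta}\log\frac{\Delta^2T}{L}+\mathcal O\Big(\frac L\Delta\Big(K+\log\log\frac TL\Big)\Big).
\]

\item In Section~\ref{sec:adaptive-lower}, we prove two limits on any horizon-free policy with bounded stationary regret. It must pay a $\log\log T$ term, and it cannot attain the constant $1/(2\Delta)$ if only the best arm is separated from $S$.
\end{itemize}

\subsection{Related Work}
\noindent\textbf{Satisficing Regret.}
Bounded regret from a known reward level was studied by \citet{bubeck2013}, and in the satisficing formulation by \citet{michel2023}, \citet{rouyer2024} and \citet{feng2024}. \citet{tamatsukuri2019} rank arms by their cumulative reward in excess of $S$, a quantity that our algorithms also monitor. We claim no novelty for the stationary case. The closest work is \citet{zhang2026}. Our lower bound builds on their idea of charging mutual information to regret, block by block. We replace their application of Fano's inequality, which loses a constant factor, by an entropy bound that loses only an additive constant.

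\smallskip\noindent\textbf{Nonstationary Bandits.}
Against the best arm of each round, abrupt changes force regret of order $\sqrt T$ \citep{garivier2011}, and algorithms based on change detection use forced exploration \citep{liu2018,besson2022}. A satisficing learner has to monitor only the arm it is playing.

\smallskip\noindent\textbf{Change Detection and Filtering.}
Our first algorithm uses the CUSUM statistic of \citet{page1954}. Rules that stay with one data stream until a cumulative sum crosses a boundary appear in \citet{lai2011} and \citet{xu2021}, where the goal is a single stopping decision. With two arms at $S\pm\Delta$, both arms carry the same information and the problem reduces to filtering. In that case, the $\varepsilon\log(1/\varepsilon)$ error asymptotics of \citet{khasminskii1996} for slowly switching Markov chains suggest our leading constant. Our second algorithm mixes betting supermartingales \citep{ramdas2023}. One of its two families of bets mixes over starting times and stakes, as in the e-detectors of \citet{shin2022}. The other family is what yields the exact constant. The proof of Theorem~\ref{thm:limits}(ii) uses a change of measure in the style of \citet{lai1998}.

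\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. Entropy, mutual information and Kullback--Leibler divergence are denoted by $H$, $I$ and $\KL$. The constants hidden by $\lesssim$, $\asymp$, $\mathcal O$ and $\Theta$ are universal, and in particular do not depend on $K$ or $\Delta$. The one exception is Section~\ref{sec:proof-limits}.

\section{Problem Formulation}
We use the model of \citet{zhang2026}. There are $K\ge2$ arms, a horizon $T\ge2$ and a known threshold $S\in(0,1)$. An instance $\nu$ fixes means $\mu_t(a)\in[0,1]$. In round $t$, a possibly randomized policy $\pi$ selects an arm $a_t$ from past observations and receives $r_t=\mu_t(a_t)+\xi_t$. The noises are independent and satisfy $\E e^{s\xi_t}\le e^{s^2/2}$ for all $s\in\mathbb R$, so $\E\xi_t=0$ and $\E\xi_t^2\le1$. An instance is \emph{Gaussian} if $\xi_t\sim\mathcal N(0,1)$. We write
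\[
X_t:=r_t-S,\qquad m_t:=\mu_t(a_t)-S,\qquad R_T^S(\pi;\nu):=\E\sum_{t=1}^T(-m_t)_+ .
\]
An arm is \emph{satisficing} in round $t$ if $\mu_t(a)\ge S$.

Let $1=T_0<T_1<\dots<T_L=T+1$, where $T_1,\dots,T_{L-1}$ are the \emph{change points} of the mean vector. On segment $\ell$, which consists of rounds $T_\ell,\dots,T_{\ell+1}-1$, arm $a$ has mean $\mu_{a,\ell}$. Let $a_\ell^*$ be a best arm of this segment, and put $\Delta_\ell^*:=\mu_{a_\ell^*,\ell}-S$ and $\Delta_{a,\ell}:=(S-\mu_{a,\ell})_+$. The following is assumed throughout.

\begin{assumption}[Realizability]\label{ass:real}
$\Delta_\ell^*>0$ for every segment $\ell$.
\end{assumption}

Fix $0<\Delta\le\min\{S,1-S\}$, so that $\Delta\le1/2$. We consider two classes of Gaussian instances with at most $L$ segments.
\begin{itemize}
\item In $\mathcal M_{K,L,\Delta}$, every segment has $\Delta_\ell^*\ge\Delta$, and the other arms are arbitrary.
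\item In $\mathcal E_{K,L,\Delta}\subset\mathcal M_{K,L,\Delta}$, every segment has one arm at $S+\Delta$ and all others at $S-\Delta$.
\end{itemize}
The hard instances of \citet{zhang2026} are the members of $\mathcal E_{2,L,\Delta}$ with exactly $L$ segments. The minimax regret of a class $\mathcal C$ is $\mathcal R_T(\mathcal C):=\inf_\pi\sup_{\nu\in\mathcal C}R_T^S(\pi;\nu)$.

\section{A Search--Delay Framework for Nonstationary Satisficing}\label{sec:framework}
After a change, the learner must notice that its arm has failed and must then find another. This section sets up the tools for treating the two costs separately.

\subsection{Splitting the Regret of a Cyclic Policy}
A \emph{cyclic policy} visits the arms in the order $1,2,\dots,K,1,2,\dots$. A \emph{visit} is a sequence of consecutive pulls of one arm. After each pull, a stopping rule decides whether to \emph{terminate} the visit.

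A round is \emph{good} if $m_t\ge0$. A round with $m_t<0$ is a \emph{search round} if its visit has had no good round so far, and a \emph{delay round} otherwise. Accordingly,
\[
R_T^S(\pi;\nu)=\Rs+\Rd .
\]
A \emph{run} is a maximal interval of rounds of one type within one visit. For a fixed instance, the type of a round is determined before its reward is drawn. Hence the last round of a run is a bounded stopping time.

\begin{lemma}\label{lem:count}
The following hold on every sample path of a cyclic policy.
\begin{enumerate}
\item[(i)] Every run starts at the first round of a visit or at a change point. Search runs start at the first round of a visit, and delay runs start at change points. In particular, there are at most $L-1$ delay runs.
\item[(ii)] Let $\mathcal I$ be an interval of rounds, and let $F$ be the number of visits to an arm $a^*$ that begin and are terminated in $\mathcal I$. Then each arm has at most $F+1$ visits that begin in $\mathcal I$.
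\end{enumerate}
\end{lemma}
\begin{proof}
Within a visit, the type of round changes only when the arm's mean crosses $S$. This gives (i). Between the starts of two successive visits to any arm, a visit to $a^*$ begins and is terminated. This gives (ii).
\end{proof}

\subsection{The Information Behind Each Cost}
The next lemma accounts for the delay. It shows that in hindsight, the location of a change on a grid of spacing $2/\Delta^2$ has bounded entropy, however long the grid is.

\begin{lemma}\label{lem:entropy}
Let $\tau$ be uniform on an arithmetic progression of $n$ integers in $[m]$ with spacing at least $2/\Delta^2$. Given $\tau$, let $Y=(Y_1,\dots,Y_m)$ have independent entries, with law $\mathcal N(\Delta,1)$ for $t\le\tau$ and $\mathcal N(-\Delta,1)$ for $t>\tau$. Put $p_t:=\P(\tau<t\mid Y_1,\dots,Y_{t-1})$. Then
\[
H(\tau\mid Y)\le1.55\qquad\text{and}\qquad 2\Delta^2\sum_{t=1}^m\E[p_t(1-p_t)]\ge\log n-1.55 .
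\]
\end{lemma}
\begin{proof}
Let $f_s$ be the density of $Y$ given $\tau=s$. For grid points $s,s'$ that are $i$ steps apart, $\int\sqrt{f_sf_{s'}}=e^{-\Delta^2|s-s'|/2}\le e^{-i}$. By Jensen's inequality,
\[
H(\tau\mid Y)=\E\log\sum_s\frac{f_s(Y)}{f_\tau(Y)}\le2\,\E\log\sum_s\sqrt{\frac{f_s(Y)}{f_\tau(Y)}}\le2\log\sum_{i\in\mathbb Z}e^{-|i|}<1.55 .
\]
Given the past, $Y_t$ has variance $1+4\Delta^2p_t(1-p_t)$. The Gaussian law maximizes differential entropy at a given variance, so
\[
I(\tau;Y_t\mid Y_1,\dots,Y_{t-1})\le\tfrac12\E\log\big(1+4\Delta^2p_t(1-p_t)\big)\le2\Delta^2\,\E[p_t(1-p_t)] .
\]
The left-hand sides sum to $I(\tau;Y)=\log n-H(\tau\mid Y)$.
\end{proof}

For the search we use the standard argument of \citet{auer2002}.

\begin{lemma}\label{lem:hidden}
Let $\theta$ be uniform on a set $\mathcal A$ of $k$ arms. Suppose that arm $\theta$ has mean $S+\Delta$, that all other arms have mean $S-\Delta$, and that the noise is Gaussian. Run any policy for a fixed number of rounds, stopping early at its $q$-th pull of an arm in $\mathcal A$. Then the expected number of pulls of $\theta$ is at most $q\big(1/k+\Delta\sqrt{q/k}\big)$.
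\end{lemma}
\begin{proof}
Let $N_a$ count the pulls of $a$. Let $P_a$ be the law of the stopped interaction when $\theta=a$, and let $P_0$ be its law when all arms have mean $S-\Delta$. Then $\KL(P_0\|P_a)=2\Delta^2\E_0N_a$, and Pinsker's inequality gives $\E_aN_a\le\E_0N_a+q\Delta\sqrt{\E_0N_a}$. Average over $a\in\mathcal A$, using concavity and $\sum_{a\in\mathcal A}N_a\le q$.
\end{proof}

\section{Minimax Regret for Nonstationary Satisficing Bandits}\label{sec:minimax}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Suppose $K,L\ge2$ and $\Delta^2T\ge KL$. Then
\[
\mathcal R_T(\mathcal E_{K,L,\Delta})\ \ge\ \max\Big\{\frac{L-1}{2\Delta}\Big(\log\frac{\Delta^2T}{L}+\frac K{200}-4\Big),\ \frac{KL}{512\Delta}\Big\}.
\]
\end{theorem}
The first bound uses only instances with exactly $L$ segments. Its two terms add for the following reason. In the analysis we reveal which two arms are involved in a change, and we supply one observation about its time in every round. Each nat of information then costs at least $1/(2\Delta)$ in regret. When a third arm is pulled, this accounting uses at most a quarter of the regret of the round, and the rest can be charged to the search. The proof is in Section~\ref{sec:proof-lower}.

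\subsection{Upper Bounds}
Algorithm~\ref{alg:cusum} keeps a single statistic $D$. A newly visited arm starts only $1/\Delta$ below the boundary $h$, so a non-satisficing arm is discarded cheaply. An arm that performs well drives $D$ towards zero, which protects it from false alarms.

\begin{algorithm}[ht]
\caption{\textsc{Cusum-Sat}}\label{alg:cusum}
\textbf{Input:} $S,K,T,L,\Delta$. Set $h\gets\frac1{2\Delta}\big(\log\frac{\Delta^2T}{L}+2\big)$, $a\gets1$, $D\gets h-1/\Delta$.\;
\For{$t=1,\dots,T$}{
Pull arm $a$, observe $X_t=r_t-S$, and set $D\gets(D-X_t)_+$.\;
\lIf{$D\ge h$}{move $a$ to the next arm in cyclic order and set $D\gets h-1/\Delta$}
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose $\Delta^2T\ge L$, and let $\pi$ be Algorithm~\ref{alg:cusum}. For every $\nu\in\mathcal M_{K,L,\Delta}$,
\[
R_T^S(\pi;\nu)\ \le\ \frac{L-1}{2\Delta}\log\frac{\Delta^2T}{L}+\frac{4KL}{\Delta}.
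\]
\end{theorem}
The gaps of the non-satisficing arms do not appear because $D$ is measured in units of regret. An arm with a small gap is kept for longer, but the total loss is still governed by the distance to the boundary. The proof is in Section~\ref{sec:proof-upper}. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the minimax value.

\begin{corollary}\label{cor:minimax}
Suppose $K,L\ge2$ and $\Delta^2T\ge KL$. Every class $\mathcal C$ with $\mathcal E_{K,L,\Delta}\subseteq\mathcal C\subseteq\mathcal M_{K,L,\Delta}$ satisfies
\[
\mathcal R_T(\mathcal C)=\frac{L-1}{2\Delta}\log\frac{\Delta^2T}{e^4L}+\Theta\Big(\frac{KL}{\Delta}\Big)
\qquad\text{and}\qquad
\mathcal R_T(\mathcal C)\asymp\frac L\Delta\Big(K+\log\frac{\Delta^2T}{L}\Big).
\]
\end{corollary}

\begin{remark}[Drifting Means]
The proof of Theorem~\ref{thm:upper} allows the means to change in every round. It needs only a partition of the horizon into at most $L$ intervals, on each of which the set of satisficing arms is fixed and one fixed arm has mean at least $S+\Delta$.
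\end{remark}

\section{Can One Algorithm Be Optimal in Both Regimes?}\label{sec:adaptive}
Algorithm~\ref{alg:cusum} needs $T$, $L$ and $\Delta$ to place its boundary. We now remove all three inputs and return to sub-Gaussian noise. We also require constant regret in the following regime, identified by \citet{zhang2026}.

\begin{assumption}[Always-Realizability and No Down-Crossing]\label{ass:special}
Some arm $a^*$ has $\Delta_*:=\min_t\mu_t(a^*)-S>0$, and an arm that is satisficing in one round is satisficing in all later rounds.
\end{assumption}

\subsection{A Parameter-Free Algorithm}\label{sec:adaptive-upper}
\noindent\textbf{Betting Statistics.}
During each visit, a family of bettors wagers that the current arm is non-satisficing. Each bettor starts the visit with capital $1$. Before round $t$ it chooses a stake $s\ge0$, and its capital is then multiplied by $\exp(-sX_t-s^2/2)$. For each pair of integers $j,k\ge1$, put $\lambda=2^{-j}$ and define two bettors.
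\begin{itemize}
\item The \emph{clock bettor} $(j,k)$ stakes $0$ before pull number $\max\{j,k\}$ of the visit, and stakes $\lambda$ from that pull on.
\item The \emph{drawdown bettor} $(j,k)$ has a cap $h=k/\lambda$ and a state $D\in[0,h]$, initially $0$. It stakes $\lambda B(D)$, where
\[
B(y):=e^{-8\lambda(h-y)}\,\ind\{y\ge3h/4\}.
\]
After the round it updates $D\gets\min\{h,(D-X_t)_+\}$.
\end{itemize}
Both have weight $w_{j,k}:=1/\big(2j(j+1)k(k+1)\big)$, so the weights sum to one. The \emph{wealth} $W$ is the weighted sum of all capitals. At any time only finitely many bettors have placed a nonzero stake, so $W$ can be computed exactly.

\begin{algorithm}[ht]
\caption{\textsc{Bet-Sat}}\label{alg:bet}
\textbf{Input:} $S,K$. Set $a\gets1$ and $U\gets1$, and initialize the bettors.\;
\For{$t=1,2,\dots$}{
Pull arm $a$, observe $X_t=r_t-S$, and update the bettors and the wealth $W$.\;
Draw an independent uniform sign $\zeta_t\in\{-1,1\}$ and set $U\gets U+X_t+\zeta_t$.\;
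\lIf{$U\le0$ or $W\ge2$}{move $a$ to the next arm in cyclic order, set $U\gets1$ and reset the bettors}
}
\end{algorithm}

The \emph{balance} $U$ controls the search cost, and the random signs keep its overshoot bounded for every noise law. The wealth controls the delay. Each drawdown bettor runs a CUSUM with its own guess of the boundary. It cannot terminate a visit by reaching that boundary, but only by winning bets near it. A boundary that is too low therefore does little harm, because bets against a satisficing arm do not gain in expectation. The bettor with the right boundary seldom bets in good rounds, and it gains quickly when the arm fails.

Let $K_\ell$ be the number of non-satisficing arms in segment $\ell$. Let $\mathcal D_\ell$ be the set of those among them that were satisficing in some earlier segment. A maximum over the empty set is zero.

\begin{theorem}\label{thm:adaptive}
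Let $\pi$ be Algorithm~\ref{alg:bet}. Under Assumption~\ref{ass:real}, the following hold for every $T\ge2$.
\begin{enumerate}
\item[(a)] On every instance,
\[
R_T^S(\pi;\nu)\ \lesssim\ \sum_{\ell=0}^{L-1}\frac{K_\ell}{\Delta_\ell^*}+\sum_{\ell=1}^{L-1}\max_{a\in\mathcal D_\ell}\frac{\log T}{\Delta_{a,\ell}} .
\]
\item[(b)] Under Assumption~\ref{ass:special}, $R_T^S(\pi;\nu)\lesssim K_0/\Delta_*$, whatever the number of segments.
\item[(c)] Suppose that there are at most $L$ segments, that $|\mu_t(a)-S|\ge\Delta$ for all $a$ and $t$, and that $\Delta^2T\ge L$. Then, for a universal constant $C$,
\[
R_T^S(\pi;\nu)\ \le\ \frac{L-1}{2\Delta}\log\frac{\Delta^2T}{L}+\frac{CL}{\Delta}\Big(K+\log\log\frac TL\Big).
\]
\end{enumerate}
\end{theorem}
Since $2/\Delta^*\le1/g+g/(\Delta^*)^2$ for all $g,\Delta^*>0$, part (a) implies \eqref{eq:zzx}. For the same reason, part (b) implies the constant bound of \citet[Theorem~4]{zhang2026}, and it has no dependence on the gaps of the non-satisficing arms. Part (c) covers $\mathcal E_{K,L,\Delta}$. For fixed $K$ and $\Delta$, it matches Theorem~\ref{thm:lower} up to a factor $1+o(1)$ as $T/L\to\infty$, uniformly in $L\ge2$. We have not optimized the universal constants, which are large. The proof is in Section~\ref{sec:proof-adaptive}.

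\subsection{Limits of Adaptation}\label{sec:adaptive-lower}
Unlike Theorem~\ref{thm:upper}, part (c) has a $\log\log$ term and restricts all of the arms. Neither difference can be removed. Call a policy \emph{stable} if it does not depend on $T$ and $\sup_TR_T^S(\pi;\nu)<\infty$ for every stationary realizable Gaussian instance $\nu$. Algorithm~\ref{alg:bet} is stable by part (b).

\begin{theorem}\label{thm:limits}
Fix $\Delta$ and let $\pi$ be stable.
\begin{enumerate}
\item[(i)] If $K=2$, there is a constant $C_\Delta$ such that, for infinitely many $T$,
\[
\sup_{\nu\in\mathcal E_{2,2,\Delta}}R_T^S(\pi;\nu)\ge\frac{\log T+\log\log T}{2\Delta}-C_\Delta .
\]
\item[(ii)] If $K\ge3$, then
\[
\liminf_{T\to\infty}\ \sup_{\nu\in\mathcal M_{K,2,\Delta}}\frac{R_T^S(\pi;\nu)}{\log T}>\frac1{2\Delta}.
\]
\end{enumerate}
\end{theorem}
Part (i) holds because a stable policy must make its false alarms summable over time. Part (ii) holds because it sometimes settles on an arm only slightly above $S$, whose failure is more costly to notice. The proof is in Section~\ref{sec:proof-limits}.

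\section{Proofs}
Throughout this section, $x:=\Delta^2T/L$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
Let $m:=\lfloor T/L\rfloor$. Since $T/L\ge K/\Delta^2\ge8$, we have $m\ge8$ and $m\ge\frac78T/L$.

\smallskip\noindent\textbf{Construct the prior.}
Put $d:=\lceil2/\Delta^2\rceil\le9/(4\Delta^2)$ and $n:=\lceil m/(2d)\rceil\ge x/6$. Divide the first $(L-1)m$ rounds into $L-1$ blocks of length $m$. Let $\theta_0=1$. For $\ell\in[L-1]$, draw $\theta_\ell$ uniformly from $[K]\setminus\{\theta_{\ell-1}\}$, and independently draw $\tau_\ell$ uniformly from $\{1,1+d,\dots,1+(n-1)d\}$.

In block $\ell$, the arm with mean $S+\Delta$ is $\theta_{\ell-1}$ during the first $\tau_\ell$ rounds and $\theta_\ell$ afterwards. Nothing changes after the last block. As $\tau_\ell<1+m/2$, at least $3m/8$ rounds of each block follow its change, and the instance has exactly $L$ segments.

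Fix a policy, and let $R_\ell$ be its regret in block $\ell$, averaged over the prior. The first bound of the theorem follows once we show that
\begin{equation}\label{eq:block}
R_\ell\ge\frac1{2\Delta}\Big(\log x+\frac K{200}-4\Big).
\end{equation}

\noindent\textbf{Charge the information about the change time.}
Index the rounds of block $\ell$ by $t\in[m]$, and let $Y$ and $p_t$ be as in Lemma~\ref{lem:entropy} with $\tau=\tau_\ell$. We realize the reward of arm $\theta_{\ell-1}$ as $S+Y_t$ and that of arm $\theta_\ell$ as $S-Y_t$. Any other arm returns $S-\Delta+\xi_t'$, with independent standard Gaussian $\xi'_t$. This gives the interaction its correct law.

Let $\mathcal G$ be generated by the history before the block, the pair $(\theta_{\ell-1},\theta_\ell)$, the noises $\xi'$ and the policy's random seed. Then $(\tau_\ell,Y)$ is independent of $\mathcal G$, and $a_t$ is determined by $\mathcal G$ and $Y_1,\dots,Y_{t-1}$. Given these, the probability that $a_t$ is non-satisficing equals $p_t$ if $a_t=\theta_{\ell-1}$, equals $1-p_t$ if $a_t=\theta_\ell$, and equals $1$ otherwise. In every case it is at least
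\[
p_t(1-p_t)+\tfrac34\,\ind\{a_t\notin\{\theta_{\ell-1},\theta_\ell\}\}.
\]
Let $N$ count the pulls of arms outside $\{\theta_{\ell-1},\theta_\ell\}$ in the block. Lemma~\ref{lem:entropy} and $\log6<1.8$ give
\begin{equation}\label{eq:two-costs}
R_\ell\ge\frac{\log x-3.35}{2\Delta}+\frac{3\Delta}4\,\E N .
\end{equation}
This proves \eqref{eq:block} for $K\le100$.

\smallskip\noindent\textbf{Add the search cost.}
Let $K>100$, and put $q:=\lfloor(K-1)/(64\Delta^2)\rfloor$, so that $1\le q\le m/8$. Let $A$ be the event that, after the change, the block contains at least $q$ pulls of arms other than $\theta_{\ell-1}$.

Suppose first that $\P(A)\ge1/2$. Given $\theta_{\ell-1}$, $\tau_\ell$ and the history before the change, $\theta_\ell$ is uniform on $K-1$ arms. By Lemma~\ref{lem:hidden}, in expectation at most $q(\frac18+\frac18)$ of the first $q$ such pulls go to $\theta_\ell$. Hence $\E N\ge q/2-q/4$, and
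\[
\frac{3\Delta}{4}\E N\ge\frac1{2\Delta}\Big(\frac{3(K-1)}{512}-\frac{3\Delta^2}8\Big)\ge\frac1{2\Delta}\Big(\frac K{200}-0.1\Big).
\]
Together with \eqref{eq:two-costs}, this gives \eqref{eq:block}.

Suppose instead that $\P(A)<1/2$. Outside $A$, arm $\theta_{\ell-1}$ is pulled at least $3m/8-q\ge m/4$ times after the change. Thus $R_\ell\ge\Delta m/8\ge\frac1{2\Delta}\cdot\frac x5$. This also gives \eqref{eq:block}, because $x/5\ge\log x+x/200-1$ and $x\ge K$.

\smallskip\noindent\textbf{Prove the second bound.}
Use $L$ stationary blocks of length $m$, extending the last one to round $T$, and draw their satisficing arms independently and uniformly. Let $q:=\lceil K/(64\Delta^2)\rceil$, so that $q\le9K/(64\Delta^2)\le m$. By Lemma~\ref{lem:hidden}, in expectation at most $q(\frac12+\frac38)$ of the first $q$ pulls of a block are satisficing. Each block therefore costs at least $\Delta q/8\ge K/(512\Delta)$. \qed

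\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}
\noindent\textbf{Bound the cost of a run.}
Condition on the history at the start of a search or delay run. Let $D_{\rm start}$ be the statistic before its first round, and let $D_{\rm end}$ be the statistic after its last round, before any reset. Each update increases $D$ by at least $-X_t$. By optional stopping, the expected regret of the run is at most $\E D_{\rm end}-D_{\rm start}$.

Given the past and given that $D$ crosses $h$ in round $t$, the overshoot is a $\mathcal N(u,1)$ variable conditioned to be nonnegative, where $u=D-h-m_t\le1$. Its mean is increasing in $u$ and is less than $2$ at $u=1$. Hence $\E D_{\rm end}\le h+2\le h+1/\Delta$. A search run thus costs at most $2/\Delta$, and a delay run costs at most $\frac{\log x}{2\Delta}+\frac2\Delta$.

\smallskip\noindent\textbf{Count the false alarms.}
Let $f(y):=e^{2\Delta y}-1-2\Delta y\ge0$. The map $y\mapsto f(y_+)$ is nondecreasing and is bounded above by $f$. So in a round with $m_t\ge\Delta$, conditionally on the past,
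\begin{equation}\label{eq:f-drift}
\E f\big((D-X_t)_+\big)\le\E f(D-\Delta-\xi_t)\le f(D)+2\Delta^2 .
\end{equation}
The function $e^{-2\Delta y}f(y)$ increases on $y\ge0$, and $2\Delta h=\log x+2\ge2$. Therefore
\[
f(h-1/\Delta)\le e^{-2}f(h),\qquad f(h)\ge(1-3e^{-2})e^{2\Delta h}\ge e^2x/2 .
\]

For each $\ell$, consider the visits to $a_\ell^*$ that begin in segment $\ell$, truncated at the end of that segment. Let $F$ be the total number of these visits that are terminated within their segment. There are at most $F+L$ such visits altogether. Each starts from $D=h-1/\Delta$, and each terminated one ends with $D\ge h$. Summing \eqref{eq:f-drift} over their rounds gives
\[
f(h)\,\E F\le f(h-1/\Delta)(\E F+L)+2\Delta^2T .
\]
Hence $\E F\le e^{-2}(\E F+L)+4e^{-2}L$, and so $\E F\le5L/(e^2-1)\le L$.

\smallskip\noindent\textbf{Combine the bounds.}
By Lemma~\ref{lem:count}, there are at most $(K-1)(F+L)$ search runs and at most $L-1$ delay runs. Thus
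\[
R_T^S(\pi;\nu)\le(L-1)\Big(\frac{\log x}{2\Delta}+\frac2\Delta\Big)+\frac{4(K-1)L}{\Delta}\le\frac{L-1}{2\Delta}\log x+\frac{4KL}\Delta .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{sec:proof-adaptive}
\subsubsection{The Search Cost and Part (b)}
\begin{lemma}\label{lem:visit}
Condition on the history at the start of a visit of Algorithm~\ref{alg:bet}.
\begin{enumerate}
\item[(i)] If the visit begins with a search run, the expected regret of that run is at most $2e^6$.
\item[(ii)] Suppose that the visit begins in an interval $\mathcal I$ on which its arm has mean at least $S+\varepsilon$, where $0<\varepsilon\le1$. Then, with probability at least $\varepsilon/4$, the visit is not terminated in $\mathcal I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the pulls of the visit by $n$. Let $U_n$ and $W_n$ be the balance and the wealth after pull $n$, and let $\E_{n-1}$ denote expectation given the history before that pull.

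(i) Let $\sigma\ge1$ be the length of the run. Put $u:=\E e^{-U_\sigma}$ and $G:=\E\sum_{n\le\sigma}e^{-U_{n-1}}$, both of which are finite. By optional stopping, the regret of the run is $1-\E U_\sigma\le u$. For $n\le\sigma$ we have $U_{n-1}>0$, and $X_n$ has conditional mean in $[-1,0)$. Jensen's inequality and the sub-Gaussian bound give, respectively,
\[
\E_{n-1}e^{-U_n}\ge\cosh(1)\,e^{-U_{n-1}}\ge\tfrac32e^{-U_{n-1}},\qquad
\E_{n-1}e^{-2U_n}\le e^6e^{-2U_{n-1}}\le e^6e^{-U_{n-1}} .
\]
Summing the first inequality yields $u\ge G/2$. The second yields $u^2\le\E\sum_{n\le\sigma}e^{-2U_n}\le e^6G$. Hence $u\le2e^6$.

(ii) Let
\[
V_n:=(1-e^{-\varepsilon U_n})_+\,(1-W_n/2)_+\in[0,1].
\]
For a pull in $\mathcal I$ we have $\E_{n-1}e^{-\varepsilon(X_n+\zeta_n)}\le1$. We also have $\E_{n-1}W_n\le W_{n-1}$, since the stakes are nonnegative and chosen in advance. So each factor of $V_n$ has conditional mean at least its previous value.

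Given the past, the second factor is a nondecreasing function of $X_n$. So is the first factor, once it is averaged over $\zeta_n$. Two nondecreasing functions of one real random variable have nonnegative covariance, and therefore $\E_{n-1}V_n\ge V_{n-1}$. As $V$ vanishes at termination, optional stopping shows that the visit is not terminated in $\mathcal I$ with probability at least $V_0=(1-e^{-\varepsilon})/2\ge\varepsilon/4$.
\end{proof}

Suppose that an arm has mean at least $S+\varepsilon$ throughout $\mathcal I$. By Lemma~\ref{lem:visit}(ii), the count $F$ of Lemma~\ref{lem:count}(ii) satisfies $\P(F\ge i)\le(1-\varepsilon/4)^i$, so $\E[F+1]\le4/\varepsilon$. Applying this to each segment and using Lemma~\ref{lem:visit}(i), we get
\begin{equation}\label{eq:search}
\Rs\le8e^6\sum_{\ell=0}^{L-1}\frac{K_\ell}{\Delta_\ell^*}.
\end{equation}
Under Assumption~\ref{ass:special}, there are no delay rounds, and only $K_0$ arms are ever non-satisficing. The same argument with $\mathcal I=[T]$ gives $R_T^S(\pi;\nu)\le8e^6K_0/\Delta_*$. This proves part (b).

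\subsubsection{Proof of Part (a)}
Before every pull we have $W<2$. Hence a bettor of weight $w$ that stakes $s\le1$ in round $t$ ends that round with
\begin{equation}\label{eq:capital}
\log(\text{capital})\le\log(2/w)+1+s|\xi_t| .
\end{equation}

Fix $\ell\ge1$. The delay rounds of segment $\ell$, if there are any, form an interval that starts at $T_\ell$ and belongs to a visit that began earlier. Condition on the history before $T_\ell$. It determines whether these rounds exist, their arm $a\in\mathcal D_\ell$, and the index $k\le T$ of round $T_\ell$ within its visit. Let $g:=\Delta_{a,\ell}\le1$. If $g\le1/T$, these rounds cost at most $1$.

Otherwise, choose $j\ge1$ such that $\lambda=2^{-j}\in[g/2,g)$. Then $j\le\log_2(2T)$. The clock bettor $(j,k)$ stakes nothing before $T_\ell$. It sits out at most $j$ of the delay rounds, and those cost at most $jg\le j2^{1-j}\le1$. In each remaining round, its log capital has conditional drift $\lambda g-\lambda^2/2\ge\lambda g/2$. By optional stopping and \eqref{eq:capital}, the expected regret of those rounds is at most
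\[
\frac2\lambda\Big(\log\frac2{w_{j,k}}+1+\E\max_{T_\ell\le t\le T}|\xi_t|\Big)\lesssim\frac{\log T}{g}.
\]
Summing over $\ell$ and adding \eqref{eq:search} proves part (a).

\subsubsection{Proof of Part (c)}
\noindent\textbf{Select a bettor.}
Put $C_0:=5e^{20}$ and $C_1:=\log(2C_0)$. Choose $j\ge1$ with $\lambda=2^{-j}\in(\Delta/2,\Delta]$. Let $k$ be the least integer for which $h=k/\lambda$ satisfies $\Delta h\ge\frac12\log x+C_1$. Write $w:=w_{j,k}$, $z_0:=e^{-2\Delta h}$ and $\delta:=C_0e^{-\Delta h}$. Both $x$ and $1/\Delta^2$ are at most $T/L$, and $k\le\Delta h$. Hence
\begin{equation}\label{eq:params}
h\le\frac{\log x}{2\Delta}+\frac{C_1+2}\Delta,\qquad z_0\le\frac1x,\qquad\delta\le\frac12,\qquad\log\frac2w\lesssim1+\log\log\frac TL .
\end{equation}
We follow the drawdown bettor $(j,k)$. The next lemma, proved in Section~\ref{sec:proof-potentials}, supplies one potential for good rounds and one for non-satisficing rounds.

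\begin{lemma}\label{lem:potentials}
There are functions $\Phi:[0,h]\to[0,\log2]$ with $\Phi(0)=0$, and $\Psi:[0,h]\to[0,h]$, with the following properties. Let $y\in[0,h]$, let $X=\mu+\xi$ with $|\mu|\le1$ and $\xi$ centered and $1$-sub-Gaussian, and put $y':=\min\{h,(y-X)_+\}$. Then
\begin{align}
\tfrac{\Delta}{64}B(y)\mu&\le\Phi(y)-\E\Phi(y')+2\Delta^2z_0&&\text{if }\mu\ge\Delta,\label{eq:good}\\
(1-\delta)|\mu|&\le\Psi(y)-\E\Psi(y')+C_0B(y)|\mu|&&\text{if }\mu\le-\Delta.\label{eq:bad}
\end{align}
\end{lemma}

Let $\lambda B_t$ be the bettor's stake in round $t$. Let $Q_{\rm g}$, $Q_{\rm s}$ and $Q_{\rm d}$ be the expected sums of $B_t|m_t|$ over good, search and delay rounds, respectively. By \eqref{eq:search}, $Q_{\rm s}\le\Rs\lesssim KL/\Delta$.

\smallskip\noindent\textbf{Telescope over runs.}
Sum \eqref{eq:good} over the good runs. A run that opens a visit starts with $\Phi=0$, and by Lemma~\ref{lem:count}(i) there are at most $L-1$ others. Thus $\frac\Delta{64}Q_{\rm g}\le(L-1)\log2+2\Delta^2z_0T\le3L$. Next sum \eqref{eq:bad} over the delay runs, of which there are at most $L-1$. We obtain
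\begin{equation}\label{eq:telescoped}
Q_{\rm g}\le\frac{192L}\Delta,\qquad(1-\delta)\Rd\le(L-1)h+C_0Q_{\rm d}.
\end{equation}

\noindent\textbf{Bound $Q_{\rm d}$ by the capital.}
For a visit $v$, truncated at $T$, put $N_v:=\sum_{t\in v}\lambda B_t\xi_t$. The bettor's final log capital in this visit is
\[
\sum_{t\in v}\Big(-\lambda B_tm_t-\tfrac12\lambda^2B_t^2\Big)-N_v .
\]
Since $\lambda B_t\le\Delta\le|m_t|$, each summand is at least $\frac\lambda2B_t|m_t|$ in a non-satisficing round and at least $-\frac{3\lambda}2B_t|m_t|$ in a good round. Apply \eqref{eq:capital} in the last round of $v$. Then apply the inequality $y\le2+y^2/8$ to $N_v$ and to the noise term of \eqref{eq:capital}. On every sample path, this gives
\[
\frac\lambda2\sum_{t\in v\text{ delay}}B_t|m_t|\le\log\frac2w+5+\frac{N_v^2}8+\frac18\sum_{t\in v}\lambda^2B_t^2\xi_t^2+\frac{3\lambda}2\sum_{t\in v\text{ good}}B_t|m_t| .
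\]
Sum this over the visits that contain a delay round, of which there are at most $L-1$. The last three terms are nonnegative, so we may extend their sums to all visits. By orthogonality of martingale increments,
\[
\E\sum_vN_v^2=\E\sum_{t=1}^T\lambda^2B_t^2\xi_t^2\le\lambda(Q_{\rm g}+Q_{\rm s}+Q_{\rm d}).
\]
Consequently
\[
\frac\lambda2Q_{\rm d}\le(L-1)\Big(\log\frac2w+5\Big)+\frac\lambda4(Q_{\rm g}+Q_{\rm s}+Q_{\rm d})+\frac{3\lambda}2Q_{\rm g},
\]
which rearranges to
\[
Q_{\rm d}\le\frac{4(L-1)}\lambda\Big(\log\frac2w+5\Big)+7Q_{\rm g}+Q_{\rm s}\lesssim\frac L\Delta\Big(K+\log\log\frac TL\Big).
\]

\noindent\textbf{Combine the bounds.}
We have $(1-\delta)^{-1}\le1+2\delta\le2$ and $\delta h\le C_0/\Delta$. So \eqref{eq:telescoped} gives
\[
\Rd\le(L-1)h+\frac{2C_0L}{\Delta}+2C_0Q_{\rm d}.
\]
Part (c) follows from \eqref{eq:params} and \eqref{eq:search}. \qed

\subsubsection{Proof of Lemma~\ref{lem:potentials}}\label{sec:proof-potentials}
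Put $\kappa:=8\lambda\in(4\Delta,8\Delta]$ and $z(y):=e^{-2\Delta(h-y)}$. Define on all of $\mathbb R$
\[
\Phi(y):=\log\frac{1+z(y)}{1+z_0}-\frac{2\Delta z_0}{1+z_0}\,y,\qquad
\Psi(y):=h-y+\frac{e^{-\kappa(h-y)}-1}{\kappa}.
\]
Both functions are convex with minimum value zero, attained at $0$ and at $h$ respectively. On $[0,h]$ they have the stated ranges. Projecting the argument onto $[0,h]$ increases neither of them.

\smallskip\noindent\textbf{Proof of \eqref{eq:bad}.}
Let $g=|\mu|\ge\Delta$. Then $\kappa g+\kappa^2/2\le5\kappa g\le20$, so $e^{\kappa g+\kappa^2/2}-1\le C_0\kappa g$. Hence
\[
\E\Psi(y')\le\E\Psi(y-X)\le\Psi(y)-g+C_0e^{-\kappa(h-y)}g .
\]
It remains to note that $e^{-\kappa(h-y)}\le B(y)+e^{-\kappa h/4}\le B(y)+e^{-\Delta h}$.

\smallskip\noindent\textbf{Proof of \eqref{eq:good}.}
Write $z=z(y)\le1$, $p=z/(1+z)\ge z/2$, $Z=e^{-2\Delta X}$ and $A=1+p(Z-1)$. Then
\[
\Phi(y-X)-\Phi(y)=\log A+\frac{2\Delta z_0}{1+z_0}X .
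\]
Since $A\le\max\{1,Z\}$,
\[
|\sqrt A-1|=p\,|\sqrt Z-1|\,\frac{\sqrt Z+1}{\sqrt A+1}\ge\frac p2\,|\sqrt Z-1| .
\]
It follows that
\[
\log A\le2(\sqrt A-1)=(A-1)-(\sqrt A-1)^2\le\Big(p-\frac{p^2}4\Big)(Z-1)+\frac{p^2}2(\sqrt Z-1).
\]
For $\mu\ge\Delta$, we have $\E Z\le1$ and $\E\sqrt Z\le e^{-\Delta\mu/2}\le1-\Delta\mu/4$. Therefore
\begin{equation}\label{eq:phi-drift}
\E\Phi(y')\le\Phi(y)-\frac{z^2\Delta\mu}{32}+2z_0\Delta\mu .
\end{equation}

If $y\ge3h/4$, then $z^2\ge e^{\Delta h}z_0\ge128z_0$ and $z^2\ge B(y)$. So \eqref{eq:phi-drift} implies \eqref{eq:good}.

If $y<3h/4$, then $B(y)=0$. As $\Phi$ is nondecreasing on $[0,h]$, lowering $\mu$ to $\Delta$ can only increase $\Phi(y')$. So \eqref{eq:good} follows from \eqref{eq:phi-drift} with $\mu=\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{sec:proof-limits}
In this proof $T\to\infty$, and hidden constants may depend on $\Delta$. In part (ii) they may also depend on $\pi$.

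\subsubsection{Proof of Part (i)}
\noindent\textbf{Choose the horizon and the prior.}
Realize the rewards of arms $1$ and $2$ as $S+Y_t$ and $S-Y_t$. Let $P$ be the stationary law under which the $Y_t$ are i.i.d.\ $\mathcal N(\Delta,1)$. Let $\alpha$ be the $P$-probability that arm $2$ is pulled in $(T/2,T]$. By stability, $\alpha$ is summable over $T=2,4,8,\dots$. Hence $\alpha\le1/\log T$ for infinitely many such $T$, and we fix a large one.

Let $\tau$ be uniform on $n=\Theta(T)$ points of $[T/2,3T/4]$ with spacing $\lceil2/\Delta^2\rceil$. Under $P_\tau$, the mean of $Y_t$ becomes $-\Delta$ after round $\tau$. Let $\bar P$ be the mixture of these laws, and let $R$ be the regret averaged over $\tau$.

\smallskip\noindent\textbf{Express the delay as a divergence.}
Let $\sigma$ be the first $t\in[T/2,T-1]$ with $a_{t+1}=2$, and let $\sigma=T$ if there is none. Given the policy's random seed, $\sigma$ is a stopping time for $Y$. Let $O$ consist of the seed and $Y_1,\dots,Y_\sigma$. Arm $1$ is pulled in rounds $\tau+1,\dots,\sigma$, so $R\ge\Delta\E(\sigma-\tau)_+$. Wald's identity gives
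\begin{equation}\label{eq:stopped}
2\Delta R\ge2\Delta^2\,\E(\sigma-\tau)_+=\frac1n\sum_\tau\KL(P_\tau^O\|P^O)=I(\tau;O)+\KL(\bar P^O\|P^O),
\end{equation}
where a superscript $O$ denotes the law of $O$.

\smallskip\noindent\textbf{Bound the two terms.}
If $\bar P(\sigma=T)>T^{-1/2}$, then $R\ge\Delta\sqrt T/4$ and we are done. Otherwise, data processing applied to the event $\{\sigma<T\}$ gives
\[
\KL(\bar P^O\|P^O)\ge(1-T^{-1/2})\log(1/\alpha)-\log2\ge\log\log T-\mathcal O(1).
\]
Let $J:=\ind\{\sigma<\tau\}$. The laws $P_\tau$ and $P$ agree up to round $\tau$, so $\P(J=1)\le\alpha$. Given $O$ and $J=0$, the observations after round $\sigma$ are i.i.d.\ $\mathcal N(-\Delta,1)$ whatever the value of $\tau$. Revealing them therefore leaves the conditional law of $\tau$ unchanged. By Lemma~\ref{lem:entropy},
\[
H(\tau\mid O)\le\log2+H(\tau\mid O,J)\le\log2+\alpha\log n+H(\tau\mid Y_1,\dots,Y_T)=\mathcal O(1).
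\]
Thus $I(\tau;O)\ge\log T-\mathcal O(1)$, and \eqref{eq:stopped} proves the claim.

\subsubsection{Proof of Part (ii)}
\noindent\textbf{Construct the instances.}
Any arms beyond the third have mean $S-\Delta$ throughout. Relative to $S$, the first three arms have means $(\Delta/2,-\Delta,-\Delta)$ under the stationary law $Q$ and $(\Delta/2,\Delta,-\Delta)$ under the stationary law $P$. The law $P_s$ agrees with $P$ before round $s$, and has means $(-\Delta/2,-\Delta,\Delta)$ from round $s$ on. Its instance belongs to $\mathcal M_{K,2,\Delta}$.

\smallskip\noindent\textbf{Show that the policy may settle on arm 1.}
By stability under $Q$, there is a $t_0$ such that $G_\infty:=\{a_t=1\text{ for all }t\ge t_0\}$ has positive $Q$-probability. For $s>t_0$, let $G_s:=\{a_t=1\text{ for }t_0\le t<s\}$. The laws $P$ and $Q$ differ only on arm $2$. So on $G_s$, their likelihood ratio over the first $s-1$ rounds equals their likelihood ratio $\rho>0$ over the first $t_0-1$ rounds. Hence
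\[
P_s(G_s)=P(G_s)=\E_Q[\rho\,\ind_{G_s}]\ge\E_Q[\rho\,\ind_{G_\infty}]=:p>0 .
\]

\noindent\textbf{Choose the change point.}
Place $\Theta(T/\log T)$ disjoint windows of length $\lceil2\log(T)/\Delta^2\rceil$ in $(T/2,T]$. In the window that starts at $s$, call a pull \emph{exceptional} if its arm is neither $1$ nor $2$, or if its arm is $2$ and $G_s$ holds. Let $A_s$ be the event that this window contains an exceptional pull.

By stability under $P$, the arms beyond the second have a finite expected number of pulls. Exceptional pulls of arm $2$ occur in at most one window. Thus $\sum_sP(A_s)=\mathcal O(1)$, and we can fix a window with $P(A_s)=\mathcal O(\log(T)/T)$.

\smallskip\noindent\textbf{Change the measure.}
Fix $\eta\in(0,1)$. For $t\ge s$, let $c_t\le2\Delta^2$ be the divergence between the reward laws of arm $a_t$ under $P_s$ and $P$. It equals $\Delta^2/2$ for arm $1$ and $2\Delta^2$ for arm $2$. Let $\sigma$ be the first round $t\ge s$ in which the pull is exceptional or $\sum_{u=s}^tc_u\ge(1-\eta)\log T$. This round lies in the window.

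Under $P_s$, the log likelihood ratio against $P$ at time $\sigma$ is $\sum_{t=s}^\sigma c_t$ plus a martingale with second moment $2\E\sum_{t=s}^\sigma c_t=\mathcal O(\log T)$. By Chebyshev's inequality, it exceeds $(1-\eta/2)\log T$ with probability $o(1)$. Therefore
\[
P_s(\text{the pull in round $\sigma$ is exceptional})\le T^{1-\eta/2}P(A_s)+o(1)=o(1).
\]
Outside this event, $\sum_{t=s}^\sigma c_t\ge(1-\eta)\log T$, and only arms $1$ and $2$ are pulled in rounds $s,\dots,\sigma$. If $G_s$ also holds, only arm $1$ is pulled. A pull of arm $2$ costs $c_t/(2\Delta)$, while a pull of arm $1$ costs $c_t/\Delta$. The regret under $P_s$ is thus at least
\[
(1-\eta)\big(1+p-o(1)\big)\frac{\log T}{2\Delta}.
\]
Letting $T\to\infty$ and then $\eta\to0$ shows that the limit inferior is at least $(1+p)/(2\Delta)$. \qed

\section{Conclusion}
In a Gaussian satisficing bandit with margin $\Delta$, the minimax cost of a change is $\frac1{2\Delta}\log\frac{\Delta^2T}{L}$ for noticing it, plus order $K/\Delta$ for finding a new arm. On separated instances, a single parameter-free algorithm attains the same leading term, and it keeps constant regret when no arm drops below the threshold and one stays strictly above it.

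Two questions remain. Theorem~\ref{thm:limits}(ii) rules out the exact constant for stable policies on the full class $\mathcal M_{K,L,\Delta}$, but it does not determine their best rate there. We also do not characterize all structural conditions that permit constant regret, which is the other problem raised by \citet{zhang2026}.

\end{document}
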